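# Uncoupled Agents with a Public Coin Match Error-Tolerant Central Planners in Large Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghai, Madhushani, Leonard and Hazan showed that agents running separate online learners on linearized local feedback can compete with the best joint policy, provided the cost is jointly convex. We determine how far a reduction of this kind extends. Fix any class of team costs closed under nonnegative combinations and renaming of agents, normalized so that each agent has bounded influence. Our benchmark is a central planner that faces one fixed cost, makes subexponentially many queries, and must tolerate small errors in the answers. We prove that uncoupled agents, sharing only a clock and a public coin, match this planner against obliviously chosen adversarial costs with memory. Their limiting regret per agent is within a factor of 3 of the planner's optimal error at the same average accuracy, and the two coincide as the errors vanish. The optimal protocol is always a black-box reduction to single-agent online linear optimization. It is obtained nonconstructively in general. For submodular costs on ordered decisions and exact feedback we give an explicit protocol with the optimal exponent. The public coin cannot be removed.

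## 1 Introduction

A large team is easier to build and maintain if its members adapt on their own. No one then has to collect a model of all the interactions, and the program an agent runs need not change when the team grows. The concern is that local adaptation may settle far from what a central designer could achieve.

Ghai et al. (2022) made this concern quantitative through **multi-agent regret**, the excess cost of the team over the best joint policy in hindsight. For jointly convex costs, they showed that each agent can pass its own block of the gradient to any online learner. The team's regret is then at most the sum of the individual regrets.

Convexity excludes on/off actuators, coordination problems with several stable conventions, and most nonlinear plants. For such problems no method can always succeed, since even a central designer may be unable to find the optimum. We therefore ask when the agents can do as well as the designer. For large teams and designers that tolerate small evaluation errors, we show that they always can.

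### 1.1 Our result and techniques

Our setting has four features.

1. The costs come from a class closed under nonnegative combinations and renaming of agents. The class is otherwise arbitrary.
2. Decisions lie in a common compact set. The cost of a $k$-agent team is bounded by $k$ and is 1-Lipschitz in each agent's decision.
3. An oblivious adversary chooses the costs, which may also depend on the previous $h$ decisions.
4. Each agent sees an estimate of how its own unilateral deviations would change the cost. The agents share a clock and a public coin.

Let $P_{\rm avg}(\varepsilon)$ be the least error per agent that a central planner can guarantee on a *fixed* cost from the class, as $k\to\infty$. The planner has unlimited computation. It may collect all agents' estimates at subexponentially many joint decisions, but the estimates have average error $\varepsilon$.

Suppose each agent has $n$ decisions, and put $\eta=((h+1)(1+\ln n)/T)^{1/3}$. We prove that one protocol, the same for every $k$, has average multi-agent regret

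$$
\frac{\mathcal R_T}{k}\le P_{\rm avg}(\varepsilon)\Big(1+\frac{2\varepsilon'+8\eta}{\varepsilon}\Big)+O(\eta),
$$

where $\varepsilon'$ is the average error of the agents' feedback. Conversely, in large teams no learner beats $P_{\rm avg}(\varepsilon')$. As $T\to\infty$ and the errors vanish, the two bounds meet. The limit is unchanged if the planner need only tolerate errors that are small for *every* agent. These statements are Theorem 4.2 and Corollary 4.3. They extend to compact decision sets and to regret against a multiple of the optimum.

In this limit, then, decentralization, adversarial costs and memory together cost nothing. To show that a class is learnable by uncoupled agents, it suffices to exhibit an error-tolerant offline algorithm, however sequential it is.

In the protocol, each agent maintains a forecast of its own part of the best joint decision. The team occasionally probes the cost, with each agent acting on its forecast alone. If some probe produces feedback correlated with the forecast errors, the individual learners can use it. If none does, we enlarge the instance and hide the comparator from every planner. The planner's guarantee then implies that acting on the present forecasts is already good enough. A minimax argument turns this alternative into one distribution over probes that works for all costs and team sizes.

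### 1.2 Paper structure

Section 2 defines the problem and the benchmark. Section 3 shows why a public coin is needed and derives linear surrogates from planners. Section 4 contains the meta-algorithm, the main theorem and applications to control. The Appendix proves the two results on submodular objectives.

### 1.3 Related work

**Online and multi-agent control.** Nonstochastic control (Agarwal et al., 2019) reduces control to online learning with memory. Our feedback model and the form of our reduction come from Ghai et al. (2022). Barakat et al. (2026) prove individual regret and equilibrium-tracking bounds for linear dynamical games. All three works assume convex costs.

**Uncoupled learning.** Uncoupled dynamics in games are studied by Hart and Mas-Colell (2003). Marden et al. (2014) reach efficient outcomes of a fixed game asymptotically, without a rate uniform in the team size. Xu et al. (2022) and Zhang et al. (2025) treat adversarial monotone submodular rewards, using communication between agents.

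**From offline to online optimization.** Such reductions are known for linear objectives (Kakade et al., 2009) and for greedy algorithms satisfying a Blackwell condition (Niazadeh et al., 2021). Nie et al. (2023) convert error-tolerant offline algorithms into learners for *stochastic* bandits. Pedramfar and Aggarwal (2024) reduce to online linear optimization whenever a suitable linear surrogate is given. These learners are centralized, and efficient generic reductions can fail in the adversarial case (Hazan and Koren, 2016). We prove that a local surrogate *exists* whenever an error-tolerant planner does.

**Hardness and duality.** Our hard instances adapt the hidden-partition and symmetry-gap method of Feige et al. (2011) and Vondrák (2013). Matching one algorithm to one hardness construction across a whole family of problems follows the pattern of Raghavendra (2008) and Chou et al. (2021). Testing forecasts against observable statistics is related to multicalibration (Hébert-Johnson et al., 2018). Random probes within blocks, and blocking against memory, are standard (Awerbuch and Kleinberg, 2008; Arora et al., 2012).

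**Online submodular optimization.** Hazan and Kale (2012) treat minimization, and Roughgarden and Wang (2018) treat unconstrained maximization. Both algorithms choose the joint decision centrally.

## 2 Problem Setting

### 2.1 Notation

Decisions lie in a compact metric space $\mathcal K$ of diameter at most 1, for example a finite set with the discrete metric. Superscripts index agents, and $(a,x^{-i})$ is $x$ with its $i$th coordinate replaced by $a$. We write $\Delta(\cdot)$ for Borel probability measures and $e_v$ for the point mass at $v$. For $g:\mathcal K\to\mathbb R$, let

$$\|g\|=\sup_{a,b}\big(g(a)-g(b)\big).$$

This seminorm ignores additive constants. The memory is $h\ge0$, and $L=h+1$.

### 2.2 Multi-Agent Online Problem

An adversary fixes losses $\ell_t:(\mathcal K^k)^{L}\to\mathbb R$ in advance. In round $t$, agent $i$ plays $x_t^i$ and the team pays $\ell_t(x_{t-h:t})$. Decisions before round 1 are arbitrary. Agent $i$ then receives an estimate $g_t^i$ of its local loss

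$$a\longmapsto \ell_t\big((a,\dots,a),\,x^{-i}_{t-h:t}\big).$$

Its error is the $\|\cdot\|$-distance between these two functions. The feedback has *uniform accuracy* $\varepsilon'$ if every error is at most $\varepsilon'$. It has *average accuracy* $\varepsilon'$ if the $k$ errors in each round sum to at most $k\varepsilon'$. Errors may be chosen adaptively.

A protocol is *uncoupled* if each agent uses only its own feedback, the round number, private coins and public coins. All coins are independent of the losses.

Put $f_t(x)=\ell_t(x,\dots,x)$ and fix $\alpha\ge0$. The average multi-agent regret is

$$
\mathcal R_T=\frac1T\,\mathbb E\sum_{t=1}^T\ell_t(x_{t-h:t})-\frac\alpha T\min_{x\in\mathcal K^k}\sum_{t=1}^Tf_t(x).
$$

The usual notion has $\alpha=1$. Other values express approximation ratios, with rewards written as negative costs.

### 2.3 Assumptions

**Assumption 2.1 (Closed class).** For each $k$, $\mathcal C_k$ is a convex cone of functions on $\mathcal K^k$ containing $0$. If $f\in\mathcal C_n$ and $r:[n]\to[k]$ is any map, then $x\mapsto f(x^{r(1)},\dots,x^{r(n)})$ belongs to $\mathcal C_k$.

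Renaming may thus identify agents. Convex costs, submodular costs and negatives of nonnegative submodular rewards all satisfy the assumption. So do nonnegative sums of terms from any library of interactions, placed on arbitrary tuples of agents. In that case the interaction network is unknown and may change in every round.

Let $\mathcal F_k$ be the set of $f\in\mathcal C_k$ that satisfy $|f|\le k$ and are 1-Lipschitz in each coordinate.

**Assumption 2.2 (Normalization).** For every $t$, $|\ell_t|\le k$ and $f_t\in\mathcal F_k$.

Both assumptions are in force throughout.

### 2.4 Central Planners

An *$\varepsilon$-oracle* for $f\in\mathcal F_k$ is a fixed map that answers a query $x\in\mathcal K^k$ with two things:

- estimates of all $k$ functions $f(\cdot,x^{-i})$, with accuracy $\varepsilon$;
- the value $f(x)$, to within $k\varepsilon$.

A *planner* makes at most $N$ adaptive, possibly random queries and outputs $\hat x$. Its computation is unrestricted.

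**Definition 2.3.** For $\varepsilon>0$, let

$$
P_k(N,\varepsilon)=\inf_{\rm planner}\ \sup_{f,\ \rm oracle}\frac{\mathbb E f(\hat x)-\alpha\min f}{k},
\qquad
P(\varepsilon)=\sup_{c>0}\ \liminf_{k\to\infty}P_k(e^{ck},\varepsilon).
$$

We write $P_{\rm avg}$ for average accuracy and $P_{\max}$ for uniform accuracy.

Both functions are nondecreasing, and $0\le P_{\max}\le P_{\rm avg}\le1+\alpha$. A family of planners with $e^{o(k)}$ queries and error $\gamma k$ shows that $P(\varepsilon)\le\gamma$.

## 3 Multi-Agent Online Optimization Without Convexity

### 3.1 Challenges of nonconvex teams

The convex reduction needs no shared randomness. In general, independent agents can fail even on submodular costs with exact feedback.

**Proposition 3.1.** Take $\mathcal K=\{0,1\}$, submodular costs, $\alpha=1$, $h=0$ and exact feedback. If the agents have no public coin and $1\le T\le e^{k/32}/16$, then some loss sequence forces $\mathcal R_T\ge k/8$. This holds even if they know $k$ and run different programs.

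*Proof.* Run the agents on feedback that is identically zero. Their decisions are then independent. Let $m_t$ be the mean of $\sum_i x_t^i$ in this run, and set

$$f_t(x)=-\Big(\Big|\sum_i x^i-m_t\Big|-\frac k4\Big)_+ .$$

This is a concave function of $\sum_ix^i$, so it is submodular, and it lies in $\mathcal F_k$.

The bound on $T$ implies $k\ge8$. Hence all local losses vanish whenever $|\sum_ix^i-m_t|\le k/8$. By Hoeffding's inequality, the zero-feedback run satisfies this condition in every round with probability at least $1-2Te^{-k/32}\ge7/8$. On that event it is also the true run, and it costs zero. The expected average cost is therefore at least $-k/8$.

On the other hand, $f_t(\mathbf 0)+f_t(\mathbf 1)\le-k/2$ for every $t$. One of these two decisions has average cost at most $-k/4$. ∎

### 3.2 Reduction from planning to linear surrogates

Fix finite sets $D\subseteq\mathcal K$ and $Q\subseteq\Delta(D)$. We call the elements of $Q$ *forecasts*. A *rule* is a map $p:Q\to\Delta(\mathcal K)$, which tells an agent how to play given its forecast.

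An *instance* $I$ of size $n$ consists of a cost $f\in\mathcal F_n$, forecasts $q^1,\dots,q^n\in Q$, and a comparator $y\in D^n$. Given a rule $p$, draw $X^i\sim p(q^i)$ independently and define

$$
F(p)=\frac1n\mathbb Ef(X),\qquad G^i(p)=\mathbb Ef(\cdot,X^{-i}),\qquad
\operatorname{gap}(I)=\min_pF(p)-\frac{\alpha f(y)}n .
$$

A *script* $\sigma$ with $J$ probes consists of a playing rule $p_0$, probing rules $p_1,\dots,p_J$, and a *test*

$$(j,a,b,s)\in[J]\times\mathcal K^2\times\{-1,1\}$$

for each pair $(q,v)\in Q\times D$. It assigns to agent $i$ the vector $\lambda^i_\sigma\in[-2,2]^D$ given by

$$\lambda_\sigma^i(v)=G^i(p_j)(a)-G^i(p_j)(b)+s,$$

where $(j,a,b,s)$ is the test for $(q^i,v)$. The agent can estimate this vector from its own feedback when the team plays the probing rules.

**Definition 3.2.** For $\gamma,C\ge0$, a *$(\gamma,C)$-linearization* is a distribution $\mu$ on scripts such that every instance, of every size, satisfies $\mathbb E_{\sigma\sim\mu}W(I,\sigma)\le\gamma$, where

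$$
W(I,\sigma)=F(p_0)-\frac{\alpha f(y)}n-\frac Cn\sum_{i=1}^n\langle\lambda_\sigma^i,\,q^i-e_{y^i}\rangle .
$$

This inequality replaces the gradient inequality for convex functions.

**Theorem 3.3.** For every $\varepsilon>0$ and all finite $D$ and $Q$, there exist:

(a) a $\big(P_{\rm avg}(\varepsilon),\,P_{\rm avg}(\varepsilon)/\varepsilon\big)$-linearization with one probe;

(b) a $\big(P_{\max}(\varepsilon),\,2\alpha/\varepsilon\big)$-linearization with $|Q||D|$ probes.

We first show that an instance has a small gap if its feedback says little about the comparator. Divide $[n]$ into groups $N_q=\{i:q^i=q\}$ and cells $N_{qv}=\{i\in N_q:y^i=v\}$, of sizes $n_q$ and $n_{qv}$. For nonempty groups and cells, let $\bar G_q$ and $\bar G_{qv}$ be the averages of $G^i$ over them. Define

$$
\beta_{qv}(p)=\|\bar G_{qv}(p)-\bar G_q(p)\|,
\qquad
\beta(I)=\max_p\sum_{q,v}\frac{n_{qv}}n\beta_{qv}(p),
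$$

with $\beta_{qv}=0$ for empty cells. Under the weak topology, rules and scripts form compact metrizable spaces. The functions $F$, $\beta_{qv}$ and $W(I,\cdot)$ are continuous, so their extrema are attained.

**Lemma 3.4 (Hiding the comparator).**

(a) If $\beta(I)<\varepsilon$, then $\operatorname{gap}(I)\le P_{\rm avg}(\varepsilon)$.

(b) Let $\nu$ be the fraction of indices lying in cells with $\max_p\beta_{qv}(p)>\varepsilon/2$. Then $\operatorname{gap}(I)\le P_{\max}(\varepsilon)+\alpha\nu$.

*Proof.* In case (b), call the indicated cells and their indices *bad*. In case (a), call nothing bad and put $\nu=0$. All other nonempty cells and their indices are *good*. Let $n_q'$ be the number of good indices in $N_q$.

*A larger team.* Let $k$ be a multiple of $n\cdot n!$. Split $[k]$ into fixed sets $V_q$ of size $kn_q/n$. If $n_q'>0$, partition $V_q$ uniformly at random into sets $V_{qv}$ of size $|V_q|\,n_{qv}/n_q'$, one for each good cell.

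For each $i\in[n]$, draw an agent $R_i$ independently. It is uniform on $V_{q^iy^i}$ if $i$ is good, and uniform on $V_{q^i}$ if $i$ is bad. For the given partition, define

$$\tilde f(x)=\frac kn\,\mathbb E_Rf(x^{R_1},\dots,x^{R_n}).$$

Assumption 2.1 gives $\tilde f\in\mathcal C_k$, and clearly $|\tilde f|\le k$.

For $j\in V_q$, put $w_{ij}=(k/n)\Pr(R_i=j)$. This weight is $1/n_q$ for bad $i\in N_q$. If $j\in V_{qv}$, it is $n_q'/(n_qn_{qv})$ for $i\in N_{qv}$. All other weights vanish. Thus $\sum_iw_{ij}=1$, so $\tilde f$ is 1-Lipschitz in coordinate $j$. Hence $\tilde f\in\mathcal F_k$.

Assigning decision $v$ to all of $V_{qv}$ reproduces $y$ at every good index. Therefore

$$\min\tilde f\le k\big(f(y)/n+\nu\big).\tag{1}$$

*Balanced queries.* For $x\in\mathcal K^k$, let $p^x(q)$ be the empirical distribution of $x$ on $V_q$, chosen arbitrarily if $V_q$ is empty. Fix a small $\xi\in(0,\varepsilon)$. Call $x$ *balanced* if its empirical distribution on every $V_{qv}$ is within 1-Wasserstein distance $\xi$ of $p^x(q)$.

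Divide $\mathcal K$ into $M$ pieces of diameter at most $\xi/2$. For balance, it suffices that the frequencies of each piece on $V_{qv}$ and on $V_q$ differ by at most $\xi/M$. Each $V_{qv}$ is a uniform subset of $V_q$ of size at least $k/n$. By Hoeffding's (1963) inequality for sampling without replacement, every fixed $x$ satisfies

$$\Pr(x\text{ is not balanced})\le2nM e^{-c_0k},\qquad c_0=\frac{2\xi^2}{nM^2}.\tag{2}$$

*Answers that reveal nothing.* Let $x$ be balanced. Coupling the $n$ arguments of $f$ separately gives

$$|\tilde f(x)-kF(p^x)|\le k\xi.\tag{3}$$

Now fix an agent $j$ and decisions $a,b$. If at most one $R_i$ equals $j$, then changing $x^j$ from $b$ to $a$ changes $f(x^{R_1},\dots,x^{R_n})$ by exactly

$$\sum_i\mathbf 1[R_i=j]\,\big(f(a,x^{R_{-i}})-f(b,x^{R_{-i}})\big).$$

Otherwise the true change and this sum differ by at most $2n$. That happens with probability at most $(n/k)^2/2$. Take expectations, using independence of the $R_i$, and apply the coupling behind (3). This gives

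$$\Big\|\tilde f(\cdot,x^{-j})-\sum_iw_{ij}G^i(p^x)\Big\|\le\frac{n^2}k+2n\xi.\tag{4}$$

Define the *reference answer* to any query $x$ as the value $kF(p^x)$ together with the estimates

$$\hat g^j=\frac{n_q'}{n_q}\bar G_q(p^x)+\frac1{n_q}\sum_{i\in N_q\text{ bad}}G^i(p^x),\qquad j\in V_q .$$

This answer does not depend on the random partition.

For $j\in V_{qv}$, the sum in (4) is $\hat g^j$ with $\bar G_q$ replaced by $\bar G_{qv}$. If $n_q'=0$, it is $\hat g^j$ itself. So at a balanced query the error of $\hat g^j$ is at most $\beta_{qv}(p^x)+n^2/k+2n\xi$, with the first term absent if $n_q'=0$. For small $\xi$ and large $k$, the estimates have average accuracy $\varepsilon$ in case (a) and uniform accuracy $\varepsilon$ in case (b). We obtain a valid oracle by giving the reference answer at balanced queries and the exact answer elsewhere.

*Conclusion.* Fix $0<c<c_0$ and a planner making at most $e^{ck}$ queries. Condition on its coins and run it on reference answers. Its queries and output are then independent of the partition. By (2) they are all balanced with probability $1-o(1)$, and in that case this is the true run. By (1) and (3), its error per agent is then at least $\operatorname{gap}(I)-\alpha\nu-\xi$. On the remaining event the error is at least $-(1+\alpha)$.

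Averaging over partitions gives

$$P_k(e^{ck},\varepsilon)\ge\operatorname{gap}(I)-\alpha\nu-\xi-o(1).$$

For other $k$, add fewer than $n\cdot n!$ agents that do not affect the cost. This changes the bound by $o(1)$. Since $\xi$ is arbitrarily small, the lemma follows. ∎

*Proof of Theorem 3.3.* Let $(\gamma,C)$ be the pair claimed in (a) or (b).

*Every instance has a good script.* Define

$$
A_{qv}(p)=\frac1n\sum_{i\in N_q}\big(q(v)-\mathbf 1[y^i=v]\big)G^i(p),
\qquad
m_{qv}=\frac{q(v)n_q-n_{qv}}n .
$$

Writing $(j,a,b,s)$ for the test of $(q,v)$, we have

$$
\frac1n\sum_i\langle\lambda^i_\sigma,q^i-e_{y^i}\rangle
=\sum_{q,v}\big[A_{qv}(p_j)(a)-A_{qv}(p_j)(b)+s\,m_{qv}\big].\tag{5}
$$

Choose $a,b,s$ so that each bracket equals $\|A_{qv}(p_j)\|+|m_{qv}|$. For a nonempty cell,

$$\frac{n_{qv}}n(\bar G_q-\bar G_{qv})=A_{qv}-m_{qv}\bar G_q,\qquad\|\bar G_q\|\le1 .$$

Each bracket is therefore at least $(n_{qv}/n)\beta_{qv}(p_j)$. Let $p_0$ minimize $F$.

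For (a), let $p_1$ attain $\beta=\beta(I)$. Then $W\le\operatorname{gap}(I)-C\beta$. Multiplying $f$ by $\varepsilon/(\varepsilon+\beta)$ multiplies both the gap and $\beta$ by that factor. Lemma 3.4(a) applies to the scaled instance and gives

$$\operatorname{gap}(I)\le P_{\rm avg}(\varepsilon)(1+\beta/\varepsilon)=\gamma+C\beta .$$

For (b), give each pair $(q,v)$ its own probe, chosen to maximize $\beta_{qv}$. Then (5) is at least $\nu\varepsilon/2$, so $W\le\operatorname{gap}(I)-\alpha\nu$. Now apply Lemma 3.4(b).

In both cases, $\min_\sigma W(I,\sigma)\le\gamma$.

*One distribution serves all instances.* Take instances $I_1,\dots,I_r$. Place copies of them on disjoint sets of agents and add their costs. The result is an instance. Each agent's local loss changes only by a constant, so the resulting $W$ is the size-weighted average of the functions $W(I_l,\cdot)$. Every rational probability vector arises as these weights. By continuity,

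$$\min_\sigma\sum_lw_lW(I_l,\sigma)\le\gamma\qquad\text{for every probability vector }w.\tag{6}$$

As $\mu$ varies, the vectors $(\mathbb E_\mu W(I_l,\sigma))_{l\le r}$ form a compact convex set. If it missed $(-\infty,\gamma]^r$, a strictly separating hyperplane would have a nonnegative normal and contradict (6).

Thus the closed sets $\{\mu:\mathbb E_\mu W(I,\sigma)\le\gamma\}$ have the finite intersection property. Distributions on scripts form a weakly compact space, so some $\mu$ belongs to all of these sets. ∎

## 4 The Meta-Algorithm and its Analysis

### 4.1 Assumptions and definitions

Let $D$ be a $\delta$-net of $\mathcal K$; for finite $\mathcal K$ we may take $D=\mathcal K$ and $\delta=0$. Let $Q$ be a $\kappa$-net of $\Delta(D)$ in $\ell_1$.

Agent $i$ has an online linear learner $\mathcal A_i$ on $\Delta(D)$. Its average regret on any $S$ loss vectors in $[-2,2]^D$ is at most $\mathcal R_S(\mathcal A_i)\ge0$. Exponential weights achieves $4\sqrt{\ln|D|/(2S)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). We write $\operatorname{clip}$ for projection onto $[-1,1]$.

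### 4.2 Meta-Algorithm and Analysis

**Algorithm 1 (run by agent $i$).** The inputs are a linearization $\mu$ with $J$ probes, a block length $\tau$ with $JL\le\tau\le T$, and $\mathcal A_i$. In each of $S=\lfloor T/\tau\rfloor$ blocks, with rounds numbered $0,\dots,\tau-1$:

1. Receive $\pi^i$ from $\mathcal A_i$ and round it to a nearest $q^i\in Q$.
2. Use the public coin to draw $\sigma\sim\mu$ and an independent uniform shift $\rho\in\{0,\dots,\tau-1\}$.
3. Privately draw $X_j^i\sim p_j(q^i)$ for $j=0,\dots,J$.
4. Probe $j\ge1$ occupies rounds $\rho+(j-1)L,\dots,\rho+jL-1$, modulo $\tau$. Play $X_j^i$ during probe $j$ and $X_0^i$ in all other rounds.
5. Put $r_j=(\rho+jL-1)\bmod\tau$. Let $g_j^i$ be the feedback of round $r_j$ if $r_j\ge h$, and zero otherwise.
6. For each $v\in D$, look up the test $(j,a,b,s)$ of $(q^i,v)$ and set $\hat\lambda^i(v)=\operatorname{clip}(g_j^i(a)-g_j^i(b))+s$. Pass $\hat\lambda^i$ to $\mathcal A_i$.

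Play arbitrarily in any remaining rounds.

The algorithm uses neither $k$ nor the agent's identity.

**Theorem 4.1.** Let $\mu$ be a $(\gamma,C)$-linearization. Put $\varepsilon_*=\varepsilon'$ for feedback of uniform accuracy $\varepsilon'$, and $\varepsilon_*=J\varepsilon'$ for average accuracy $\varepsilon'$. Then Algorithm 1 satisfies

$$
\mathcal R_T\le k\gamma+C\sum_{i=1}^k\mathcal R_S(\mathcal A_i)
+k\Big[2C(\varepsilon_*+\kappa)+\alpha\delta+\frac{(5+\alpha)JL}\tau+\frac{(1+\alpha)\tau}T\Big].
$$

*Proof.* Round a minimizer of $\sum_tf_t$ to some $y\in D^k$. This contributes at most $\alpha k\delta$. The adversary is oblivious, so $y$ is deterministic.

Fix a block and condition on everything before its coins are drawn. Index its losses by $r=0,\dots,\tau-1$ and put

$$\bar f=\frac1\tau\sum_{r=h}^{\tau-1}f_r\in\mathcal F_k .$$

We apply Definition 3.2 to the instance $(\bar f,q^1,\dots,q^k,y)$.

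Each $r_j$ is uniform and independent of $\sigma$ and the private draws. If $r_j\ge h$, the team plays $X_j$ throughout rounds $r_j-h,\dots,r_j$. With exact feedback, $\hat\lambda^i$ would therefore have conditional mean $\lambda_\sigma^i$ given $\sigma$.

True differences lie in $[-1,1]$, so clipping does not increase errors. The errors change $\hat\lambda^i$ in sup norm by at most agent $i$'s largest error over the $J$ probes. These quantities sum to at most $k\varepsilon_*$. Also $\|q^i-e_{y^i}\|_1\le2$ and $|\langle\hat\lambda^i,q^i-\pi^i\rangle|\le2\kappa$. Hence

$$
\mathbb E\bar f(X_0)-\alpha\bar f(y)\le k\gamma+C\sum_i\mathbb E\langle\hat\lambda^i,\pi^i-e_{y^i}\rangle+2Ck(\varepsilon_*+\kappa).\tag{7}
$$

In a round $r\ge h$ the team pays $f_r(X_0)$, unless the last $L$ rounds meet a probe. There are at most $JL+h$ such rounds, and each costs at most $2k$ extra. Each of the first $h$ rounds contributes at most $(1+\alpha)k$ to the regret. The expected regret of the block is thus at most $\tau$ times the left side of (7), plus $(5+\alpha)kJL$.

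Sum over blocks. Agent $i$'s inner products add up to at most $S\,\mathcal R_S(\mathcal A_i)$, and the leftover rounds contribute at most $(1+\alpha)k\tau$. Divide by $T$ and use $S\tau\le T$. ∎

We can now state the main result.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, fix $\alpha\ge0$, $h\ge0$ and $\varepsilon>0$.

(a) Let $D$ be a $\delta$-net of $\mathcal K$, and suppose $\eta=(L(1+\ln|D|)/T)^{1/3}\le1/2$. There is an uncoupled protocol such that, for every $k$ and all feedback of average accuracy $\varepsilon'$,

$$
\frac{\mathcal R_T}k\le P_{\rm avg}(\varepsilon)\Big(1+\frac{2\varepsilon'+8\eta}\varepsilon\Big)+\alpha\delta+(6+2\alpha)\eta .
$$

(b) There are uncoupled protocols, one for each $T$, whose worst-case regret under feedback of uniform accuracy $\varepsilon'$ satisfies

$$\limsup_{T\to\infty}\ \sup_k\frac{\mathcal R_T}k\le P_{\max}(\varepsilon)+\frac{4\alpha\varepsilon'}\varepsilon .$$

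(c) Conversely, for horizons $T=e^{o(k)}$ and feedback of accuracy $\varepsilon$, the worst-case regret of every learner satisfies $\liminf_k\mathcal R_T/k\ge P(\varepsilon)$. This holds for either notion of accuracy, even if the learner is centralized and the loss is fixed and memoryless.

*Proof.* (a) Use Theorem 3.3(a) and exponential weights, with $\kappa=\eta$ and $\tau=\lceil L/\eta\rceil\le2L/\eta$. Then $L/\tau\le\eta$ and $\tau/T\le2\eta^2\le\eta$. Moreover,

$$S\ge\frac T{2\tau}\ge\frac{1+\ln|D|}{4\eta^2},$$

so $\mathcal R_S(\mathcal A_i)\le6\eta$. Substitute into Theorem 4.1 with $J=1$.

(b) Fix $\delta,\kappa>0$. Use Theorem 3.3(b), exponential weights and $\tau=\lceil\sqrt T\rceil$. Theorem 4.1 gives

$$
\limsup_{T\to\infty}\ \sup_k\frac{\mathcal R_T}k\le P_{\max}(\varepsilon)+\frac{4\alpha(\varepsilon_*+\kappa)}\varepsilon+\alpha\delta.\tag{8}
$$

Here $\varepsilon_*=\varepsilon'$. Let $\delta$ and $\kappa$ decrease to zero sufficiently slowly with $T$.

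(c) A planner can simulate the learner on the constant loss $f$ with $T$ queries, and output the decision of a uniformly random round. So the learner's worst-case regret is at least $kP_k(T,\varepsilon)$. For every $c>0$, this is eventually at least $kP_k(e^{ck},\varepsilon)$. ∎

Let $U(\varepsilon)=\limsup_T\inf_{\rm protocol}\sup_k\mathcal R_T/k$ be the optimal worst-case regret per agent of uncoupled protocols, under feedback of average accuracy $\varepsilon$.

**Corollary 4.3.** For every $\varepsilon>0$,

$$P_{\rm avg}(\varepsilon)\le U(\varepsilon)\le3P_{\rm avg}(\varepsilon).$$

Moreover,

$$\lim_{\varepsilon\downarrow0}U(\varepsilon)=\lim_{\varepsilon\downarrow0}P_{\rm avg}(\varepsilon)=\lim_{\varepsilon\downarrow0}P_{\max}(\varepsilon).$$

*Proof.* The lower bound is Theorem 4.2(c). For the upper bound, take $\varepsilon'=\varepsilon$ in part (a), and let $T\to\infty$ and then $\delta\to0$.

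Since $P_{\max}\le P_{\rm avg}\le U$, it remains to bound the first limit by the last. Inequality (8) also holds for average accuracy, with $\varepsilon_*=|Q||D|\varepsilon'$. Let $\varepsilon'$, $\kappa$, $\delta$ and $\varepsilon$ tend to zero in that order. ∎

Every closed class therefore falls on one of two sides. Either Algorithm 1 drives the regret per agent to zero as the horizon grows and the errors vanish, or there is a fixed positive error per agent that no subexponential planner can beat at any positive accuracy.

### 4.3 Applications to Dynamical Systems

Consider dynamics $z_{t+1}=\phi_t(z_t,u_t)+w_t$ with obliviously chosen disturbances and costs $c_t(z_t,u_t)$. Agent $i$ selects a policy parameter $x_t^i\in\mathcal K$. As in Ghai et al. (2022), the policies are decoupled, meaning that each control depends only on the agent's parameter and the disturbances. We also follow them in assuming policy evaluation oracles. Computing a local oracle may require observing the other agents' controls.

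**Corollary 4.4.** Suppose the costs and disturbances determine functions $\ell_t$ that satisfy Assumption 2.2, and that along every parameter sequence

$$|c_t(z_t,u_t)-\ell_t(x_{t-h:t})|\le k\varepsilon'.$$

Suppose also that the agents can evaluate their local losses with accuracy $\varepsilon'$. Then the upper bounds of Theorem 4.2 hold for regret against $\alpha$ times the cost of the best fixed joint policy, with an extra $(1+\alpha)\varepsilon'$ per agent.

*Proof.* Apply the approximation once along the algorithm's trajectory and once along the comparator's. ∎

Two classes illustrate the result. In both, $\eta\le1/2$ is as in Theorem 4.2(a), and the examples are subject to the hypotheses of Corollary 4.4.

**On/off actuators.** Consider a stable linear system with nonnegative matrices, in which agent $i$ holds its actuator at $x^i\in\{0,1\}$. A reward that is a sum of concave functions of the state coordinates is submodular in $x$. It need not be monotone, since too much actuation can overshoot a target.

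**Corollary 4.5.** For nonnegative submodular rewards on $\{0,1\}^k$, with $\alpha=1/2$ and exact feedback, an uncoupled protocol achieves $\mathcal R_T/k=O(\eta\log(1/\eta))$.

The proof only checks that a sequential offline algorithm tolerates errors. The ratio $1/2$ is also the limit for offline algorithms with subexponentially many value queries (Feige et al., 2011).

**Synchronizing nonlinear subsystems.** Suppose the scalar state $z^i$ of subsystem $i$ depends only on its own parameter $x^i\in[0,1]$ and the disturbances, and is nondecreasing in $x^i$. A cost

$$\sum_ic_t^i(z^i,u^i)+\sum_{i,j}a_{ij,t}(z^i-z^j)^2,\qquad a_{ij,t}\ge0,$$

is then submodular in $x$, however nonconvex the local costs are. For this class we can avoid the minimax argument.

**Theorem 4.6.** Let $\mathcal K\subseteq[0,1]$, and take submodular costs, $\alpha=1$ and exact feedback. Suppose that moving each of one agent's last $L$ decisions by at most $d$ changes $\ell_t$ by at most $d$. Then an explicit uncoupled protocol achieves $\mathcal R_T/k\le\delta+10\eta$.

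For $\mathcal K=\{0,1\}$ and $h=0$, every learner that sees local losses only up to additive constants has worst-case regret at least $\lfloor k/3\rfloor T^{-1/3}/16$, even if it is centralized.

Both results are proved in Appendix A.

## 5 Discussion and Conclusions

**Conclusions.** For closed, normalized classes of costs, the limiting regret per agent of uncoupled learning equals the limiting error of error-tolerant central planning. Separate online learners on local linear surrogates always attain this value, once the agents have a clock and a public coin.

**Future directions.** Our general linearization is independent of the team size, but we have not shown how to compute it efficiently. Does a polynomial-time planner always give a polynomial-time protocol? We also do not match planners that rely on exact answers, which can reconstruct a pairwise cost and minimize it by exhaustive search. Finally, the best rate in $T$ depends on the class, and is $T^{-1/2}$ for differentiable convex costs. Classifying these rates and handling adaptive adversaries remain open.

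## A Deferred Technical Material

### A.1 Proof of Corollary 4.5

We follow the double-greedy analysis of Buchbinder et al. (2015), keeping track of errors. Let $w$ be the reward and $O$ a maximizer. Maintain sets $X\subseteq Y$, initially $\emptyset$ and $[k]$.

At each step, query $X$ and $Y$, and then pick $i$ uniformly from $Y\setminus X$. Put

$$a=w(X+i)-w(X),\qquad b=w(Y-i)-w(Y).$$

Submodularity gives $a+b\ge0$. With probability $p$ add $i$ to $X$, and otherwise remove it from $Y$. Consider the potential

$$\Phi=w(X)+w(Y)+2w\big((O\cup X)\cap Y\big).$$

If $i\notin O$, the last set changes only when $i$ is added, and its reward then falls by at most $b$. If $i\in O$, it changes only when $i$ is removed, and its reward falls by at most $a$. So $\Phi$ increases in expectation by at least

$$\psi(p,a,b)=pa+(1-p)b-2\max\{pb,(1-p)a\}.$$

Some $p$ makes this nonnegative: take $p=a/(a+b)$ if $a,b>0$, take $p=1$ if $b\le0$, and take $p=0$ otherwise.

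The planner clips its estimates of $a$ and $b$, and chooses $p$ to maximize $\psi$ at those estimates. The function $\psi$ is 3-Lipschitz in $(a,b)$ in the sup norm. If the larger error is $d$, the true value of $\psi$ is therefore at least $-6d$.

When $r$ agents remain, average accuracy $\varepsilon\le1$ gives $\mathbb Ed\le2\min\{1,\varepsilon k/r\}$. These bounds sum to at most $2\varepsilon k\ln(e/\varepsilon)$. Initially $\Phi\ge2w(O)$, and finally $\Phi=4w(X)$. Hence

$$P_{\rm avg}(\varepsilon)\le3\varepsilon\ln(e/\varepsilon).$$

Apply Theorem 4.2(a) with $\varepsilon=\eta$ and $\varepsilon'=\delta=0$. ∎

### A.2 Proof of Theorem 4.6

**The protocol.** We use threshold rounding (Lovász, 1983; Bach, 2019) with private perturbations. Write $D=\{v_0<\dots<v_H\}$. Take $J=\lceil1/\eta\rceil$ and $\tau=JL$. Use the schedule of Algorithm 1, so that the probes fill the block. Each agent runs exponential weights.

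In each block, draw a public $\omega$ and private $\zeta^i$, all independent and uniform on $[0,1]$. For $l\in[H]$, put

$$m_{il}=\pi^i(\{v_l,\dots,v_H\}),\qquad t_{il}=(J-1)m_{il}+\zeta^i .$$

Let $X^i(\theta)=v_l$ for the largest $l$ with $t_{il}\ge\theta$, or $v_0$ if there is none. During probe $j$, agent $i$ plays $X^i(j-1+\omega)$.

Almost surely, exactly one index $j=j(i,l)$ has $j-1+\omega$ in the interval $[(J-1)m_{il},\,(J-1)m_{il}+1]$. With $g_j^i$ as in step 5, the agent passes to its learner

$$\hat\lambda^i(v)=\sum_{l\ge1:\,v_l\le v}\big(g^i_{j(i,l)}(v_l)-g^i_{j(i,l)}(v_{l-1})\big)\in[-1,1].$$

**Upper bound.** Define $\bar f$ and $y$ as in the proof of Theorem 4.1, and put

$$d_{il}=\bar f(v_l,X^{-i}(t_{il}))-\bar f(v_{l-1},X^{-i}(t_{il})).$$

Thresholds of different agents are almost surely distinct. Order the pairs $(i,l)$ by decreasing threshold, breaking ties by increasing $l$. This gives a maximal chain in $D^k$ that starts at $\mathbf v_0=(v_0,\dots,v_0)$ and has increments $d_{il}$. For $\theta$ uniform on $[0,J]$,

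$$
\mathbb E_\theta\bar f(X(\theta))=\bar f(\mathbf v_0)+\sum_{i,l}\frac{t_{il}}Jd_{il},
\qquad
\bar f(y)\ge\bar f(\mathbf v_0)+\sum_{i,l:\,v_l\le y^i}d_{il}.
$$

For the inequality, take the coordinatewise minimum of the chain with $y$. Exactly the steps with $v_l\le y^i$ survive. By submodularity their increments can only increase.

The point $j(i,l)-1+\omega$ has the same law as $t_{il}$, and both are independent of $\zeta^{-i}$. Each measurement round is uniform and independent of $\omega$ and $\zeta$. Thus $\mathbb E\hat\lambda^i(v)=\mathbb E\sum_{l:\,v_l\le v}d_{il}$. Also $|t_{il}/J-m_{il}|\le1/J$ and $\sum_l|d_{il}|\le1$. It follows that

$$\mathbb E\bar f(X(\theta))-\bar f(y)\le\sum_i\mathbb E\langle\hat\lambda^i,\pi^i-e_{y^i}\rangle+\frac kJ .$$

The threshold played in any fixed round is uniform on $[0,J]$ and independent of $\zeta$. Therefore $\mathbb E\sum_{r\ge h}f_r(x_r)=\tau\,\mathbb E\bar f(X(\theta))$.

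Each agent moves a total distance of at most 2 within a block, and each move affects at most $h$ memory windows. Memory thus adds at most $2hk$ per block, and the first $h$ rounds add at most $2hk$ more. Together they contribute at most $4\eta$ to $\mathcal R_T/k$.

Since $\tau\le2L/\eta$, the estimates in the proof of Theorem 4.2(a) apply. The leftover rounds contribute at most $2\eta$, and exponential weights on $[-1,1]^D$ contributes at most $3\eta$. Adding $1/J\le\eta$ and the discretization error gives $\delta+10\eta$.

**Lower bound.** Split the agents into $\lfloor k/3\rfloor$ triples, and let any remaining agents have no effect. Give each triple the loss

$$\mathbf 1[\text{not unanimous}]+\tfrac12s_t\cdot\text{majority},\qquad s_t\in\{-1,1\}.$$

Its increments in the number of ones are $1$, $s_t/2$ and $-1$. It is therefore submodular and 1-Lipschitz.

Let $d=T^{-1/3}/2$. Independently for each triple, choose a mean $\pm d$ uniformly, and draw its signs $s_t$ independently with that mean. Fix one triple; the other triples amount to independent randomness for the learner.

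Compare the learner with the better unanimous decision. A nonunanimous round adds 1 to the expected regret, and a wrong majority adds $d/2$. In a unanimous round, the local differences reveal nothing about $s_t$.

Let $N$ be the expected number of nonunanimous rounds under mean $+d$. If $N\ge1/(8d^2)$, the total regret averaged over the two means is at least $1/(16d^2)$.

Otherwise, the chain rule bounds the relative entropy between the two laws of the learner's history by

$$Nd\ln\frac{1+d}{1-d}\le4Nd^2\le\frac12 .$$

By Pinsker's inequality their total variation distance is at most $1/2$. In each round the majority is then wrong with average probability at least $1/4$, so the total regret is at least $dT/8$.

Both bounds are at least $T^{2/3}/16$. Sum over triples and divide by $T$. The best decision in hindsight is at least as good as the comparator used here, so some fixed loss sequence attains the claimed bound. ∎
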